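\documentclass[11pt]{article}

\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{a4wide}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\begin{document}

\title{Sharp worst-case stability criteria for a class of nonlinear\\
generalized proportional fractional delayed systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the finite time stability of the exponentially weighted generalized
proportional fractional delayed systems of Zitane and Torres, with order
$\alpha\in(0,1)$, proportionality parameter $\mu\in(0,1]$, and a globally
Lipschitz nonlinearity that vanishes at the origin. First, we find the exact
stability threshold of each homogeneous system. Then, we give a condition that is
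necessary and sufficient for the stability of all nonlinear systems with
prescribed bounds on the matrix norms and on the Lipschitz constant. No criterion
based on these data can improve on it. For $\mu<1$, a series of elementary
functions determines the corresponding threshold within a factor smaller than
$4\sqrt2$, uniformly in the order, the delay, the bounds and the time horizon.
In the same case the threshold stays bounded as the horizon grows, and a single
numerical series gives its limit up to a factor depending only on $\alpha$.
Two examples compare the results with the earlier criteria.
\end{abstract}

% -----------------------------------------------------------------------

\section{Introduction}

Fractional systems with delay model processes that react both to a past state and
to their accumulated history. For such a process one often needs to know whether
trajectories that start in one ball remain in a larger one up to a given time.
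This is the problem of finite time stability. For the Caputo derivative it has
been treated by Gr\"onwall type inequalities \cite{DuLu,Lazarevic,Phat},
the method of steps \cite{DuJia}, Halanay inequalities \cite{Nguyen}, and delayed
Mittag-Leffler matrices \cite{Elshenhab,LiWang}.

Our subject is the generalized proportional fractional system (GPFS) with delay
\begin{equation}
\label{system}
\left\{
\begin{array}{ll}
{}^C\!D_{0}^{\alpha,\mu}y(t)
=e^{-\lambda t}\left[Ay(t)+By(t-\tau)+f(t,y(t),y(t-\tau))\right], & t\geq0,\\
y(t)=\phi(t), & t\in[-\tau,0],
\end{array}
\right.
\end{equation}
where $\alpha\in(0,1)$, $\mu\in(0,1]$, $\lambda=(1-\mu)/\mu$, $\tau>0$,
$A,B\in\mathbb{R}^{n\times n}$, and ${}^C\!D_{0}^{\alpha,\mu}$ is the derivative
of Jarad, Abdeljawad and Alzabut \cite{Jarad}. We always assume that $\phi$ and
$f$ are continuous and that
\begin{equation}
\label{lip}
f(t,0,0)=0,\qquad
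\|f(t,u,v)-f(t,u',v')\|\leq L_f\left(\|u-u'\|+\|v-v'\|\right).
\end{equation}
If $f$ is given only for $t\leq T$, we extend it by its values at $t=T$.

Delayed GPFSs have been analyzed with Lyapunov functions in
\cite{Agarwal,Bohner}. The closest work to ours is that of Zitane and Torres
\cite{ZT}, who considered precisely system \eqref{system}. For $f=0$, their
sufficient condition for stability with respect to $\{c_1,c_2,T\}$ is
\begin{equation}
\label{old}
\left(1+\frac{(\|A\|+\|B\|)T^{\alpha}}{\mu^{\alpha}\Gamma(\alpha+1)}\right)
E_{\alpha}\left(\frac{\|A\|+\|B\|}{\mu^{\alpha}}T^{\alpha}\right)
\leq\frac{c_2}{c_1}
\end{equation}
\cite[Theorem~1]{ZT}. For nonlinear $f$, they derive a delay-dependent condition
on $\|A\|$, $\|B\|$ and $L_f$ from the inequalities of H\"older and Jensen
\cite[Theorem~2]{ZT}. Unless these three numbers vanish, both conditions force
$c_2/c_1$ to grow exponentially with $T$. The same authors obtained parallel
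results for tempered systems in \cite{ZTtemp}, where necessary conditions are
left for future work.

We determine how large $c_2/c_1$ has to be. Our contributions are the following.
\begin{description}
\item[(i)] For $f=0$, we give the exact threshold for $c_2/c_1$ for each pair of
matrices $A,B$ (Theorem~\ref{thm:hom}).

\item[(ii)] We compute a number $G(T)$ such that all systems \eqref{system} with
prescribed bounds on $\|A\|$, $\|B\|$ and $L_f$ are finite time stable if, and
only if, $G(T)<c_2/c_1$ (Theorem~\ref{thm:exact}). This contains every sufficient
condition based on those data, including both theorems of \cite{ZT}. The norm of
$A$ may also be replaced by its logarithmic norm.

\item[(iii)] For $\mu<1$ and nonnegative bounds, we construct a series $W$ of
elementary functions with
$$
\max_{[0,T]}W\leq G(T)<4\sqrt2\,\max_{[0,T]}W
$$
for all values of the parameters (Theorem~\ref{thm:elem}).

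\item[(iv)] Under the same assumptions, $G(T)$ is bounded in $T$, and an explicit
numerical series $R$ satisfies
$\max\{1,R/94\}\leq\sup_TG(T)\leq1+R/\alpha$ (Theorem~\ref{thm:inf}). Thus one
ratio $c_2/c_1$ serves for all horizons, with no smallness or dissipativity
assumption.
\end{description}

For $\mu=1$, items (i) and (ii) rest on known ideas: representation by delayed
Mittag-Leffler functions \cite{LiWang,Mahmudov} and comparison with an
order-preserving equation (see \cite{Thinh} and its references). Our concern is
the case $\mu<1$. The system is then nonautonomous, and the powers of $t$ in the
Mittag-Leffler series become multiple convolutions. The main step is to estimate
these from both sides without loss in the number of factors.

% -----------------------------------------------------------------------

\section{Preliminaries}

We fix any norm $\|\cdot\|$ on $\mathbb{R}^n$. The same symbol denotes the induced
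matrix norm, $\|\cdot\|_*$ is the dual norm, and
$\|\phi\|_C=\max_{[-\tau,0]}\|\phi\|$. The logarithmic norm \cite{Soderlind} is
$$
\nu(A)=\lim_{\sigma\to+\infty}\left(\|\sigma\,\mathrm{Id}+A\|-\sigma\right)
\leq\|A\|.
$$
For the Euclidean norm it is the largest eigenvalue of $(A+A^{\top})/2$.
Convolution on $[0,\infty)$ is written $*$, the Laplace transform of $v$ is
$\hat v$, and
$$
I^{\alpha}v=\frac{t^{\alpha-1}}{\Gamma(\alpha)}*v,\qquad
E_{\alpha,\beta}(z)=\sum_{k\geq0}\frac{z^k}{\Gamma(k\alpha+\beta)},\qquad
E_\alpha=E_{\alpha,1}.
$$

\begin{definition}[See \cite{Jarad}]
The generalized proportional fractional integral and the corresponding Caputo
derivative are
$$
I_0^{\alpha,\mu}v=\frac{e^{-\lambda t}t^{\alpha-1}}{\mu^{\alpha}\Gamma(\alpha)}*v,
\qquad
{}^C\!D_0^{\alpha,\mu}v=I_0^{1-\alpha,\mu}\left[(1-\mu)v+\mu v'\right].
$$
\end{definition}

As in \cite{ZT}, solutions are understood in the mild sense.

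\begin{lemma}[See \cite{Alzabut} and {\cite[Lemma~1]{ZT}}]
Under \eqref{lip}, system \eqref{system} has exactly one mild solution, that is,
one continuous function $y$ such that $y=\phi$ on $[-\tau,0]$ and
\begin{equation}
\label{mild}
e^{\lambda t}y(t)=\phi(0)+\mu^{-\alpha}
I^{\alpha}\left[Ay+By(\cdot-\tau)+f(\cdot,y,y(\cdot-\tau))\right](t),
\qquad t\geq0.
\end{equation}
\end{lemma}

The next lemma combines the variation of constants formula with the complete
monotonicity of $E_\alpha(-z)$ and $E_{\alpha,\alpha}(-z)$.

\begin{lemma}[See \cite{Gorenflo}]
\label{lem:res}
Let $\omega>0$ and
$r_\omega(t)=t^{\alpha-1}E_{\alpha,\alpha}(-\omega t^\alpha)$. Then
$E_\alpha(-\omega t^\alpha)\geq0$ and
$0\leq r_\omega(t)\leq t^{\alpha-1}/\Gamma(\alpha)$. If $F$ is continuous and
$x=x_0+I^\alpha F$, then
$$
x=E_\alpha(-\omega t^\alpha)x_0+r_\omega*(\omega x+F).
$$
\end{lemma}

Put $q=e^{-\lambda\tau}$. Let $\chi$ be the indicator function of $[0,\tau)$, and
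let $(Sv)(t)$ equal $v(t-\tau)$ for $t\geq\tau$ and $0$ for $t<\tau$. For
$j,k\geq1$ we define on the positive half-line
$$
e_j(t)=e^{-j\lambda t},\qquad
\gamma_j(t)=\frac{e^{-j\lambda t}t^{\alpha-1}}{\Gamma(\alpha)},\qquad
g_k=\gamma_1*\cdots*\gamma_k,\qquad h_k=g_k*e_{k+1},\qquad h_0=e_1.
$$
These functions are taken to vanish at negative arguments.

\begin{lemma}
\label{lem:series}
Let $M,N$ be square matrices, $v_0$ a vector, and $w$ a locally bounded measurable
function. The equation
$v=e_1\left(v_0+I^\alpha[(M+NS)v+w]\right)$ has a unique locally bounded solution
on $[0,\infty)$, namely
$$
v=\sum_{k\geq0}(M+qNS)(M+q^2NS)\cdots(M+q^kNS)
\left[h_kv_0+g_{k+1}*(e_{k+1}w)\right].
$$
The series converges uniformly for $t$, $M$ and $N$ in bounded sets.
\end{lemma}

\begin{proof}
Let $Jv=e_1I^\alpha v=\gamma_1*(e_1v)$. The equation reads
$v=e_1v_0+Jw+J(M+NS)v$. On bounded functions on $[0,T]$, the operator
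$[J(M+NS)]^k$ has norm at most
$(\|M\|+\|N\|)^kT^{k\alpha}/\Gamma(k\alpha+1)$. So the Neumann series converges
as stated and is the only solution. Since $JS=qSJ$,
$$
[J(M+NS)]^k=(M+qNS)\cdots(M+q^kNS)J^k.
$$
Finally, $e_1(u*v)=(e_1u)*(e_1v)$ and $e_1\gamma_j=\gamma_{j+1}$ give, by
induction, $J^kv=g_k*(e_kv)$ for $k\geq1$. In particular, $J^ke_1=h_k$.
\end{proof}

\begin{definition}[See \cite{ZT}]
Let $0<c_1\leq c_2$ and $T>0$. System \eqref{system} is finite time stable with
respect to $\{c_1,c_2,T\}$ if every solution with $\|\phi\|_C\leq c_1$ satisfies
$\|y(t)\|<c_2$ on $[0,T]$.
\end{definition}

% -----------------------------------------------------------------------

\section{Finite time stability thresholds of delayed GPFSs}

We start with $f=0$. Define matrices $Q_{k,m}$ by $Q_{0,0}=\mathrm{Id}$ and
$$
Q_{k,m}=\mu^{-\alpha}\left(Q_{k-1,m}A+q^kQ_{k-1,m-1}B\right),\qquad k\geq1,
$$
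with $Q_{k,m}=0$ unless $0\leq m\leq k$. Set
\begin{align*}
X(t)&=\sum_{k\geq0}\sum_{m=0}^kQ_{k,m}\,h_k(t-m\tau),\\
Y(t,s)&=\mu^{-\alpha}\sum_{k\geq0}\sum_{m=0}^k
Q_{k,m}B\,e_{k+1}(s)\,g_{k+1}(t-m\tau-s).
\end{align*}
For $\mu=1$, these are matrix functions of the type introduced in \cite{Mahmudov}.

\begin{theorem}
\label{thm:hom}
Let $f=0$ and
$$
H(T)=\sup_{0\leq t\leq T}\ \max_{\|\xi\|_*=1}
\left(\|X(t)^\top\xi\|_*+\int_0^\tau\|Y(t,s)^\top\xi\|_*\,\mathrm{d}s\right).
$$
The supremum of $\|y(t)\|$ over $t\in[0,T]$ and $\|\phi\|_C\leq c_1$ equals
$c_1H(T)$. Hence, system \eqref{system} is finite time stable with respect to
$\{c_1,c_2,T\}$ if $H(T)<c_2/c_1$, and it is not if $H(T)>c_2/c_1$.
\end{theorem}

\begin{proof}
We have $\sum_m\|Q_{k,m}\|\leq\mu^{-k\alpha}(\|A\|+\|B\|)^k$ and
$g_k(t)\leq t^{k\alpha-1}/\Gamma(k\alpha)$, so the series for $Y(t,\cdot)$
converges in $L^1(0,\tau)$. Apply Lemma~\ref{lem:series} to \eqref{mild} with
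$M=\mu^{-\alpha}A$, $N=\mu^{-\alpha}B$, $v_0=\phi(0)$ and
$w=\chi N\phi(\cdot-\tau)$. For every vector $\xi$, this gives
$$
\xi^\top y(t)=\xi^\top X(t)\phi(0)
+\int_0^\tau\xi^\top Y(t,s)\phi(s-\tau)\,\mathrm{d}s.
$$
By the usual duality between $L^1$ and $L^\infty$, the supremum of the right-hand
side over measurable $\phi$ with values in the closed ball of radius $c_1$ is
$$
c_1\|X(t)^\top\xi\|_*+c_1\int_0^\tau\|Y(t,s)^\top\xi\|_*\,\mathrm{d}s.
$$
Each such $\phi$ is an almost everywhere limit of continuous functions with values
in the same ball and the same value at $0$: mollify, and interpolate linearly near
$0$. By dominated convergence, the supremum over continuous $\phi$ is the same.
It remains to take the supremum over $\xi$ and $t$.
\end{proof}

We turn to nonlinear systems. Given $a_0\in\mathbb{R}$, $b_0\geq0$ and $L_f\geq0$,
let $\mathcal{S}=\mathcal{S}(a_0,b_0,L_f)$ be the class of systems \eqref{system}
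that satisfy \eqref{lip}, $\nu(A)\leq a_0$ and $\|B\|\leq b_0$. Here $n$,
$\alpha$, $\mu$ and $\tau$ are fixed. Put
$$
a=\frac{a_0+L_f}{\mu^\alpha},\qquad b=\frac{b_0+L_f}{\mu^\alpha}.
$$
The data used in \cite{ZT} correspond to $a_0=\|A\|$ and $b_0=\|B\|$, for which
$a\geq0$. Define numbers $p_{k,m}$ by
$$
\prod_{j=1}^k(a+bq^jz)=\sum_{m=0}^kp_{k,m}z^m.
$$
By the $q$-binomial theorem,
$p_{k,m}=\binom{k}{m}_{q}q^{m(m+1)/2}a^{k-m}b^m$, where $\binom km_q$ is the
Gaussian binomial coefficient. Finally, let
\begin{equation}
\label{U}
U=e_1+\sum_{k\geq1}u_k,\qquad
u_k=\sum_{m=0}^{k-1}p_{k-1,m}\,S^m
\left[(a+b)h_k+b\lambda\,h_k*(e_k\chi)\right],
\end{equation}
and
$$
G(T)=\max_{0\leq t\leq T}U(t),\qquad G(\infty)=\sup_{t\geq0}U(t).
$$

\begin{theorem}
\label{thm:exact}
Every solution of a system in $\mathcal{S}$ satisfies
\begin{equation}
\label{bound}
\|y(t)\|\leq U(t)\,\|\phi\|_C,\qquad t\geq0.
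\end{equation}
Equality holds for all $t\geq0$ when $\phi$ is constant and
\begin{equation}
\label{extremal}
A=a_0\,\mathrm{Id},\qquad B=b_0\,\mathrm{Id},\qquad f(t,u,v)=L_f(u+v).
\end{equation}
Consequently, all systems in $\mathcal{S}$ are finite time stable with respect to
$\{c_1,c_2,T\}$ if, and only if,
\begin{equation}
\label{criterion}
G(T)<\frac{c_2}{c_1}.
\end{equation}
\end{theorem}

\begin{proof}
We first show that $U$, extended by $1$ to $[-\tau,0]$, is the continuous solution of
\begin{equation}
\label{scalar}
e^{\lambda t}U(t)=1+I^\alpha\left[aU+bU(\cdot-\tau)\right](t),\qquad t\geq0.
\end{equation}
In terms of $v=U-e_1$ on $[0,\infty)$, this equation is
$v=e_1I^\alpha[(a+bS)v+\zeta]$, where
\begin{equation}
\label{zeta}
\zeta(t)=ae^{-\lambda t}+b\min\{1,e^{-\lambda(t-\tau)}\}
=(a+b)e_1(t)+b\lambda(e_1*\chi)(t).
\end{equation}
Since $e_k\zeta=(a+b)e_{k+1}+b\lambda\,e_{k+1}*(e_k\chi)$, the terms of \eqref{U}
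can be written as
\begin{equation}
\label{uk}
u_k=\prod_{j=1}^{k-1}(a+bq^jS)\,\left[g_k*(e_k\zeta)\right].
\end{equation}
The claim now follows from Lemma~\ref{lem:series}. Applied with $v_0=1$ and
$w=b\chi$, the same lemma shows that $U(t)$ depends continuously on $a$.

Fix $\varepsilon>0$, and let $U_\varepsilon$ be the function $U$ with
$a+\varepsilon$ in place of $a$. Choose $\omega>|a|$ so large that
$$
\|\sigma\,\mathrm{Id}+\mu^{-\alpha}A\|\leq\sigma+\mu^{-\alpha}a_0+\varepsilon
\quad\text{for all }\sigma\geq\omega.
$$
Apply Lemma~\ref{lem:res} to $x(t)=e^{\lambda t}y(t)$ in \eqref{mild}. Taking norms,
and using \eqref{lip} and the last inequality with $\sigma=\omega e^{\lambda s}$,
we get
\begin{multline*}
e^{\lambda t}\|y(t)\|\leq E_\alpha(-\omega t^\alpha)\|\phi\|_C\\
+\int_0^tr_\omega(t-s)\left[(\omega e^{\lambda s}+a+\varepsilon)\|y(s)\|
+b\|y(s-\tau)\|\right]\mathrm{d}s.
\end{multline*}
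By \eqref{scalar} and Lemma~\ref{lem:res}, this relation is an equality when
$\|y\|$ is replaced by $\|\phi\|_CU_\varepsilon$. Its kernel and coefficients are
nonnegative. Therefore the positive part
$d=(\|y\|-\|\phi\|_CU_\varepsilon)_+$, which vanishes on $[-\tau,0]$, satisfies
$d\leq CI^\alpha(d+Sd)$ on $[0,T]$ for some constant $C=C(T)$. Iteration gives
$$
\max_{[0,T]}d\leq\frac{(2CT^\alpha)^k}{\Gamma(k\alpha+1)}\max_{[0,T]}d
\quad\text{for every }k,
$$
so $d=0$. Letting $\varepsilon\to0$ proves \eqref{bound}.

System \eqref{extremal} belongs to $\mathcal{S}$. By \eqref{scalar}, its solution
with $\phi\equiv y_0$ is $U(t)y_0$, and \eqref{bound} then forces $U\geq0$. This
proves the case of equality. Condition \eqref{criterion} is sufficient by
\eqref{bound}, and the choice $\|y_0\|=c_1$ shows that it is necessary.
\end{proof}

\begin{remark}
For $a_0\geq0$, system \eqref{extremal} has $\|A\|=a_0$ and $\|B\|=b_0$. Hence any
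valid stability condition that involves $A$, $B$ and $f$ only through $\|A\|$,
$\|B\|$ and $L_f$ implies \eqref{criterion}. The gain over \eqref{old} can also be
seen directly. For $a\geq0$, equation \eqref{scalar} gives
$G\leq1+(a+b)I^\alpha G$, hence $G(t)\leq E_\alpha((a+b)t^\alpha)$, and then
$$
U(t)\leq e^{-\lambda t}E_\alpha\left((a+b)t^\alpha\right).
$$
Necessity in Theorem~\ref{thm:exact} refers to the whole class. A particular
member of $\mathcal{S}$ may be stable when \eqref{criterion} fails.
\end{remark}

If $\mu=1$, then $h_k(t)=t^{k\alpha}/\Gamma(k\alpha+1)$ and \eqref{U} is a series
of elementary functions. If $\mu<1$, then $h_k$ is a $k$-fold integral, and we look
for an elementary substitute. For $t\geq0$ and $k\geq1$, let
$$
\theta(t)=\frac{\alpha}{\lambda}\left(1-e^{-\lambda t/\alpha}\right),\qquad
\lambda_k=\lambda\min\left\{k+1,\frac{1+\alpha}{2\alpha}\right\},\qquad
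v_k(t)=\frac{e^{-\lambda_kt}\,\theta(t)^{k\alpha}}{\Gamma(k\alpha+1)},
$$
with $v_k(t)=0$ for $t<0$. Also, let
$$
C_\alpha=\frac{(2\pi)^{(1-\alpha)/2}\,\alpha^{\alpha/2}}
{\Gamma\left(\frac{3+\alpha}{2}\right)}.
$$
The next lemma is proved by writing the logarithm of a gamma quotient as a Laplace
transform. This method, and the shift $(1+\alpha)/2$, come from the work of Bustoz
and Ismail \cite{Bustoz} on ratios of two gamma functions. What we need in addition
is one majorant for all $k$.

\begin{lemma}
\label{lem:key}
Let $\mu<1$. There is a nonnegative function $\Phi\in L^1(0,\infty)$ with
$1+\int_0^\infty\Phi=C_\alpha$ such that
$$
v_k\leq h_k\leq v_k+\Phi*v_k\qquad\text{for all }k\geq1.
$$
Moreover, $C_\alpha$ decreases strictly from $2\sqrt2$ to $1$ as $\alpha$ goes
from $0$ to $1$.
\end{lemma}

\begin{proof}
Both $h_k(t)$ and $v_k(t)$ are $t^{k\alpha}$ times a function of $\lambda t$.
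After rescaling time, we may therefore take $\lambda=\alpha$. Put
$$
c=\frac{1+\alpha}{2},\qquad x=k\alpha,\qquad r=x+\alpha,
$$
so that $\lambda_k=\min\{r,c\}$ and $c-\alpha=1-c$. For $s\geq0$,
$$
\hat h_k(s)=\frac{1}{s+r}\prod_{j=1}^k(s+j\alpha)^{-\alpha},\qquad
\hat v_k(s)=\frac{\Gamma(s+\lambda_k)}{\Gamma(s+\lambda_k+x+1)}.
$$
The quotient $\hat h_k/\hat v_k$ tends to $1$ as $s\to\infty$. The digamma function
$\Psi=\Gamma'/\Gamma$ satisfies
$\Psi(z+u)-\Psi(z)=\int_0^\infty e^{-zt}\frac{1-e^{-ut}}{1-e^{-t}}\,\mathrm{d}t$.
Hence
\begin{equation}
\label{logder}
-\frac{\mathrm{d}}{\mathrm{d}s}\log\frac{\hat h_k(s)}{\hat v_k(s)}=\hat N_k(s),
\qquad
N_k(t)=\alpha\frac{1-e^{-xt}}{e^{\alpha t}-1}+e^{-rt}
-e^{-\lambda_kt}\frac{1-e^{-(x+1)t}}{1-e^{-t}}.
\end{equation}
Since $\sinh(\alpha u)\leq\alpha\sinh u$ for $u\geq0$, the function
$$
\Delta(t)=\frac{\alpha}{e^{\alpha t}-1}-\frac{e^{-ct}}{1-e^{-t}}
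=\frac{e^{-\alpha t/2}}{2}
\left(\frac{\alpha}{\sinh(\alpha t/2)}-\frac{1}{\sinh(t/2)}\right)
$$
is nonnegative. If $r\geq c$, then
\begin{equation}
\label{case1}
N_k(t)=(1-e^{-xt})\Delta(t)+e^{-rt}\left(1-e^{-(1-c)t}\right).
\end{equation}
If $r<c$, then
$$
N_k(t)=(1-e^{-xt})\left(\Delta(t)+\frac{e^{-ct}-e^{-(r+1)t}}{1-e^{-t}}\right).
$$
In this second case $x<1-c$, and the fraction lies in $[0,e^{-ct}]$ because
$c<r+1<c+1$. So in both cases
$$
0\leq\sigma_k(t):=\frac{N_k(t)}{t}\leq
\sigma(t):=\frac{\Delta(t)+e^{-ct}-e^{-t}}{t}.
$$
The function $\sigma$ is bounded near $0$ and decays exponentially. Integrating
\eqref{logder} from $s$ to $\infty$ gives
$\hat h_k=\hat v_k\exp(\hat\sigma_k)$. By uniqueness of the Laplace transform and
continuity,
$$
h_k=v_k+v_k*\sum_{i\geq1}\frac{\sigma_k^{*i}}{i!},
$$
where $\sigma_k^{*i}$ is the $i$th convolution power. Both inequalities follow,
with $\Phi=\sum_{i\geq1}\sigma^{*i}/i!$.

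We have $1+\int\Phi=\exp\int\sigma$. By \eqref{case1}, $N_k\to\Delta$ pointwise as
$k\to\infty$. Dominated convergence and Stirling's formula yield
$$
\exp\int_0^\infty\frac{\Delta(t)}{t}\,\mathrm{d}t
=\lim_{k\to\infty}\frac{\hat h_k(0)}{\hat v_k(0)}
=\lim_{k\to\infty}
\frac{\Gamma(k\alpha+c+1)}{\Gamma(c)\,(k+1)\,\alpha^{k\alpha+1}(k!)^\alpha}
=\frac{(2\pi)^{(1-\alpha)/2}\alpha^{\alpha/2}}{\Gamma(c)}.
$$
Since $\int_0^\infty(e^{-ct}-e^{-t})\,t^{-1}\mathrm{d}t=\log(1/c)$, we obtain
$\exp\int\sigma=C_\alpha$. Finally,
$$
2\frac{\mathrm{d}}{\mathrm{d}\alpha}\log C_\alpha
=1-\log(2\pi)+\log\alpha-\Psi\left(\frac{3+\alpha}{2}\right)<0,
$$
because $\Psi>0$ on $[3/2,\infty)$. The limits of $C_\alpha$ at $0$ and $1$ are
$\sqrt{2\pi}/\Gamma(3/2)=2\sqrt2$ and $1$.
\end{proof}

\begin{theorem}
\label{thm:elem}
Let $\mu<1$ and $a\geq0$. Define
$$
W(t)=e^{-\lambda t}+(a+b)\sum_{k\geq1}\sum_{m=0}^{k-1}p_{k-1,m}\,v_k(t-m\tau),
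\qquad W^*(T)=\max_{0\leq t\leq T}W(t).
$$
Then, for every $T>0$,
\begin{equation}
\label{twosided}
W^*(T)\leq G(T)\leq(2-q)\,C_\alpha\,W^*(T)<4\sqrt2\,W^*(T).
\end{equation}
In particular, every system in $\mathcal{S}$ is finite time stable with respect to
$\{c_1,c_2,T\}$ if $(2-q)C_\alpha W^*(T)<c_2/c_1$, while system \eqref{extremal}
is not if $W^*(T)\geq c_2/c_1$.
\end{theorem}

\begin{proof}
All the numbers $p_{k,m}$ are nonnegative. Let
$$
V=e_1+(a+b)\sum_{k\geq1}\sum_{m=0}^{k-1}p_{k-1,m}S^mh_k.
$$
The shift $S$ commutes with convolution, and $\Phi$ does not depend on $k$. Thus
Lemma~\ref{lem:key} gives
$$
W\leq V\leq W+\Phi*W.
$$
From \eqref{U}, $b\leq a+b$ and $e_k\leq e_1$, we also have
$$
V\leq U\leq V+(\lambda e_1\chi)*V.
$$
Now take maxima over $[0,T]$ and use $1+\int\Phi=C_\alpha$ and
$1+\int\lambda e_1\chi=2-q$. This proves \eqref{twosided}. The last assertion
follows from Theorem~\ref{thm:exact}.
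\end{proof}

Our last criterion involves neither $T$ nor a maximization over time. For $\mu<1$,
put
\begin{equation}
\label{R}
K_j=\frac{a+bq^j}{(j\lambda)^\alpha},\qquad
w_k=\frac{a+b+b(1-q^k)/k}{(k+1)(k\lambda)^\alpha}\prod_{j=1}^{k-1}K_j,\qquad
R=\sum_{k\geq1}w_k.
\end{equation}
The series converges because $K_j\to0$. Also, put
$\kappa_\alpha=\sum_{j\geq0}(1-j\alpha)_+$. One has $\kappa_\alpha=2-\alpha$ for
$\alpha\geq1/2$, and $\kappa_\alpha\leq1+1/(2\alpha)$ by comparison with an
integral. Hence $\kappa_\alpha\leq1/\alpha$ for all $\alpha\in(0,1)$.

\begin{theorem}
\label{thm:inf}
Let $\mu<1$ and $a\geq0$. Then
\begin{equation}
\label{infinite}
\max\left\{1,\frac{R}{94}\right\}\leq G(\infty)\leq1+\kappa_\alpha R.
\end{equation}
In particular, if $1+\kappa_\alpha R<c_2/c_1$, then every system in $\mathcal{S}$
is finite time stable with respect to $\{c_1,c_2,T\}$ for all $T>0$. Moreover,
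every solution of a system in $\mathcal{S}$ satisfies
$e^{\lambda t}y(t)\to\phi(0)$ as $t\to\infty$.
\end{theorem}

\begin{proof}
We have $G(\infty)\geq U(0)=1$, and \eqref{infinite} is trivial if $a=b=0$. So let
$a+b>0$. By \eqref{scalar}, replacing $U(t)$ by $U(t/\lambda)$ replaces
$(\lambda,\tau,a,b)$ by $(1,\lambda\tau,a\lambda^{-\alpha},b\lambda^{-\alpha})$.
This leaves $q$, $K_j$ and $w_k$ unchanged, so in Steps 1--3 we take $\lambda=1$.
Integration of \eqref{U} then gives $w_k=\int_0^\infty u_k$.

\smallskip
\emph{Step 1: the upper bound.}
Let $\mathcal{C}$ be the set of nonnegative functions $v$ on $[0,\infty)$ for which
$e^{\kappa_\alpha t}v(t)$ is nondecreasing. It is preserved by $S$, by convolution
with nonnegative locally integrable functions, and by convergent sums with
nonnegative coefficients. We claim that $h_k\in\mathcal{C}$ for $k\geq1$.

Call $e^{-jt}t^{\beta-1}/\Gamma(\beta)$ the kernel of rate $j$ and order $\beta$.
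When two kernels of the same rate are convolved, their orders add. The function
$h_k$ is the convolution of the kernels of rates $1,\dots,k,k+1$ and orders
$\alpha,\dots,\alpha,1$. Define $\beta_1,\dots,\beta_{k+1}\geq0$ by
$$
\beta_1+\dots+\beta_j=\min\{j\alpha,1\}\quad(j\leq k),\qquad
\beta_1+\dots+\beta_{k+1}=1.
$$
Then $\beta_j\leq\alpha$ for $j\leq k$, and $\beta_{k+1}\leq1$. Therefore
$h_k=v*\tilde v$, where $\tilde v\geq0$ and $v$ is the convolution of the kernels
of rates $j$ and orders $\beta_j$, zero orders being omitted. The substitution
$s_j=tD_j$ in this convolution integral gives
$$
v(t)=\mathbb{E}\exp\Big(-t\sum_jjD_j\Big),
$$
where $(D_j)$ has the Dirichlet distribution with parameters $(\beta_j)$. So
$\log v$ is convex, and its slope at $0$ is
$$
-\sum_jj\beta_j=-\sum_{j=0}^k(1-j\alpha)_+\geq-\kappa_\alpha.
$$
Thus $v\in\mathcal{C}$, which proves the claim. By \eqref{U}, the function $u=U-e_1$
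belongs to $\mathcal{C}$, and for every $t\geq0$,
$$
R=\int_0^\infty u(s)\,\mathrm{d}s
\geq u(t)\int_t^\infty e^{-\kappa_\alpha(s-t)}\,\mathrm{d}s
=\frac{u(t)}{\kappa_\alpha}.
$$

\smallskip
\emph{Step 2: concentration of the terms $u_k$.}
By \eqref{uk}, $u_k/w_k$ is the probability density of
$$
Z_k=\sum_{j=1}^k\xi_j+\tau\sum_{j=1}^{k-1}\delta_j+\eta_k.
$$
Here all variables on the right are independent, $\xi_j$ has the gamma distribution
with shape $\alpha$ and rate $j$, $\delta_j$ is a Bernoulli variable with mean
$\rho_j=bq^j/(a+bq^j)$, and $\eta_k$ has density proportional to $e_k\zeta$. The
function $\zeta$ in \eqref{zeta} is nonincreasing. Hence $\eta_k$ is stochastically
smaller than an exponential variable of rate $k$, so that
$\mathbb{E}\eta_k\leq1/k$ and $\mathbb{E}\eta_k^2\leq2$.

Suppose that $ab>0$. Let $j_*=\tau^{-1}\log(b/a)$, and let $j_0$ be an integer
nearest to $j_*$. Since $\rho_j(1-\rho_j)\leq e^{-\tau|j-j_*|}$,
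$$
\tau^2\sum_{j\neq j_0}\rho_j(1-\rho_j)
\leq2\tau^2\sum_{i\geq1}e^{-(i-1/2)\tau}
=\frac{\tau^2}{\sinh(\tau/2)}\leq2\sqrt6,
$$
where we used $\sinh z\geq z+z^3/6\geq2z^2/\sqrt6$. If $j_0\geq1$, let $\Omega$ be
the event that $\delta_{j_0}$ takes a fixed value of probability at least $1/2$.
If $j_0\leq0$, let $\Omega$ be the sure event. We also take the sure event when
$ab=0$, in which case all $\delta_j$ are constant.

In every case $\mathbb{P}(\Omega)\geq1/2$. Conditionally on $\Omega$, the variable
$Z_k$ has a density $F_k\leq2u_k/w_k$, variance at most
$\pi^2/6+2\sqrt6+2<9$, and mean
\begin{equation}
\label{mean}
m_k=\sum_{j=1}^{k-1}\left(\frac{\alpha}{j}+\tau\rho_j'\right)
+\left(\frac{\alpha}{k}+\mathbb{E}\eta_k\right),
\qquad\rho_j'=\mathbb{E}(\delta_j\mid\Omega)\in[0,2\rho_j].
\end{equation}

Let $\mathcal{I}$ be a nonempty set of indices whose means $m_k$ all lie within
distance $d$ of one point. The probability density
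$\sum_{\mathcal{I}}w_kF_k/\sum_{\mathcal{I}}w_k$ is bounded by
$2G(\infty)/\sum_{\mathcal{I}}w_k$, and its second moment about that point is at
most $9+d^2$. On the other hand, a density bounded by $L$ has second moment at
least $1/(12L^2)$ about any point, the minimum being attained by the centered
uniform density. Therefore
\begin{equation}
\label{block}
\sum_{k\in\mathcal{I}}w_k\leq2\sqrt{12(9+d^2)}\;G(\infty).
\end{equation}
Taking $d=0$, we get $w_k\leq21\,G(\infty)$ for every $k$.

\smallskip
\emph{Step 3: the lower bound.}
By \eqref{uk}, $w_k=k^{-\alpha}z_k\prod_{j<k}K_j$ with $z_k=\int_0^\infty e_k\zeta$.
The sequence $z_k$ is nonincreasing, while
$kz_k=\int_0^\infty e^{-t}\zeta(t/k)\,\mathrm{d}t$ is nondecreasing. Hence
\begin{equation}
\label{ratio}
\frac{K_k}{4}\leq\frac{w_{k+1}}{w_k}\leq K_k.
\end{equation}
The sequence $K_k$ decreases to $0$. Let $k_1$ be the first index with $K_k\leq8$,
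and let $k_2\geq k_1$ be the first with $K_k\leq1/2$. By \eqref{ratio},
$$
\sum_{k\leq k_1}w_k\leq2w_{k_1}\leq42\,G(\infty),\qquad
\sum_{k>k_2}w_k\leq w_{k_2}\leq21\,G(\infty).
$$
It remains to treat $\mathcal{I}=\{k:k_1<k\leq k_2\}$, when this set is not empty.
Let $K(s)=(a+be^{-\tau s})s^{-\alpha}$. The function $-(\log K)'$ is decreasing,
and its value at $j$ is $\alpha/j+\tau\rho_j$. Consequently,
$$
\sum_{j=k_1+1}^{k_2-1}\left(\frac{\alpha}{j}+\tau\rho_j\right)
\leq\log\frac{K_{k_1}}{K_{k_2-1}}\leq\log16.
$$
For $k\geq2$, the last bracket in \eqref{mean} lies in $[0,1]$. So the means $m_k$,
$k\in\mathcal{I}$, lie in an interval of length $2\log16+1<6.6$. Inequality
\eqref{block} with $d=3.3$ gives $\sum_{\mathcal{I}}w_k\leq31\,G(\infty)$. Adding
the three estimates, we obtain $R\leq94\,G(\infty)$.

\smallskip
\emph{Step 4: the limit.}
We return to the original time variable. From \eqref{scalar},
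$$
U(t)\leq e^{-\lambda t}
\left(1+\frac{(a+b)\,G(\infty)\,t^\alpha}{\Gamma(\alpha+1)}\right).
$$
By \eqref{bound} and \eqref{lip}, the function in square brackets in \eqref{mild}
is $O(e^{-\lambda t/2})$. Splitting its fractional integral at $t/2$ shows that
this integral is $O(t^{\alpha-1})$. Hence $e^{\lambda t}y(t)\to\phi(0)$.
\end{proof}

The two-sided estimate shows how the threshold depends on the size of the delayed
term.

\begin{corollary}
\label{cor:b}
Fix $\alpha$, $\mu<1$, $\tau$ and $a\geq0$. As $b\to\infty$,
$$
\log G(\infty)=\frac{(\log b)^2}{2\lambda\tau}+O(\log b\,\log\log b).
$$
\end{corollary}

\begin{proof}
Let $L=\log b$, $\ell=\lambda\tau$ and $P_k=K_1\cdots K_k$, with $P_0=1$. For
$j\geq L/\ell$ we have $a+bq^j\leq a+1$, so $K_j\leq1/2$ once $b$ is large. Thus
$P^*=\max_kP_k$ is attained at an index below $L/\ell$, and
$\sum_kP_k\leq(L/\ell+2)P^*$. By \eqref{R}, the quotient $w_k/P_{k-1}$ is $O(b)$
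uniformly in $k$, and it is at least $1$ for $k\leq L/\ell+1$ and large $b$. Hence
$\log R=\log P^*+O(L)$. For $1\leq j<L/\ell$ we have
$bq^j\leq a+bq^j\leq(a+1)bq^j$, so $\log K_j=L-j\ell+O(\log L)$ uniformly in $j$.
Since $K_j$ decreases,
$$
\log P^*=\sum_{j\geq1}(\log K_j)_+=\frac{L^2}{2\ell}+O(L\log L).
$$
The result follows from \eqref{infinite}.
\end{proof}

By contrast, the logarithm of the left-hand side of \eqref{old} grows like
$b^{1/\alpha}T$, even on a fixed interval.

\begin{remark}
The tempered systems of \cite{ZTtemp}, with tempering parameter $\rho>0$, have the
mild form \eqref{mild} with $\lambda=\rho$ and without the factor $\mu^{-\alpha}$.
Theorems~\ref{thm:hom}--\ref{thm:inf} therefore apply to them, in any norm, once
we take $\mu=1/(1+\rho)$ and multiply $A$, $B$ and $f$ by $\mu^\alpha$. This
provides necessary conditions for each homogeneous tempered system and for each
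class $\mathcal{S}$ of nonlinear ones.
\end{remark}

% -----------------------------------------------------------------------

\section{Applications}

We treat one homogeneous and one nonlinear system, in the Euclidean norm. In both
cases the tail of the series $R$ is bounded by means of \eqref{ratio}.

\begin{example}
Let $\alpha=\mu=1/2$, $\tau=\log2$, $f=0$ and
$$
A=\begin{pmatrix}0&1\\-1&0\end{pmatrix},\qquad
B=\begin{pmatrix}4&4\\-4&4\end{pmatrix}.
$$
Here $\lambda=1$, $q=1/2$, $\nu(A)=0$ and $\|B\|=4\sqrt2$, so we take $a=0$ and
$b=8$. Formula \eqref{R} gives
$$
w_1=6,\quad w_2<10.38,\quad w_3<8.44,\quad w_4<3.23,\quad w_5<0.59,\quad K_5<1/8.
$$
Thus $R<29$. Since $\kappa_{1/2}=3/2$, Theorem~\ref{thm:inf} shows that the system
is finite time stable with respect to $\{1,45,T\}$ for every $T>0$. Moreover,
$$
W(\log8)=\tfrac18+8v_1(\log8)+32v_2(\log4)+64v_3(\log2)>6.
$$
By Theorem~\ref{thm:elem}, the threshold of the class satisfies $6<G(T)<45$ for all
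$T\geq\log8$. Since $E_{1/2}(z)\geq e^{z^2}$ for $z\geq0$, condition \eqref{old}
requires $c_2/c_1\geq e^{64T}$, which exceeds $10^{57}$ already at $T=\log8$.
\end{example}

\begin{example}
We revisit \cite[Example~2]{ZT}, where $\alpha=0.4$, $\mu=0.5$, $\tau=0.3$ and
$$
A=\begin{pmatrix}-0.2&0\\0&0.3\end{pmatrix},\qquad
B=\begin{pmatrix}0&0\\0.3&0.4\end{pmatrix},\qquad
f(t,u,v)=0.02(\tanh u+\tanh v).
$$
Here $\lambda=1$, $q=e^{-0.3}$, $a=0.32\cdot2^{0.4}$, $b=0.52\cdot2^{0.4}$ and
$\kappa_{0.4}=1.8$. We find
$$
w_1<0.644,\quad w_2<0.298,\quad w_3<0.114,\quad w_4<0.037,\quad K_4<0.37.
$$
Hence $R<1.12$ and $G(\infty)<3.1$. The system is therefore finite time stable with
respect to $\{0.4,1.25,T\}$ for every $T>0$. The triple stated in \cite{ZT} is
$\{0.4,4,3\}$, and the nonlinear criterion \cite[Theorem~2]{ZT}, evaluated at
$T=3$, requires $c_2/c_1>10^4$.
\end{example}

% -----------------------------------------------------------------------

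\section{Conclusion}

We have found the exact finite time stability threshold of system \eqref{system},
for each system in the homogeneous case and for each class
$\mathcal{S}(a_0,b_0,L_f)$ in the nonlinear case. When $\mu<1$ and
$a_0+L_f\geq0$, the second threshold is given by an elementary series within a
factor smaller than $4\sqrt2$. It is also bounded independently of the horizon,
with upper and lower estimates in terms of one numerical series. This boundedness
comes from the weight $e^{-\lambda t}$ on the right-hand side of \eqref{system},
and we do not claim it for unweighted systems. The best constants in
\eqref{twosided} and \eqref{infinite}, and two-sided elementary estimates for
$a_0+L_f<0$, remain to be determined.

% -----------------------------------------------------------------------

\end{document}
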